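\documentclass[12pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\ha}{\widehat a}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\ql}{\underline q}
\newcommand{\qu}{\overline q}

\begin{document}

\begin{center}
{\Large\textsc{Persuasion Rates in Difference-in-Differences:\\
Short Proofs of Identification and Coverage}}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
Jun and Lee identify forward and backward persuasion rates under staggered
treatment adoption, and they give confidence intervals that can be computed
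from limited information. This note proves both theorems, at full strength,
by shorter arguments. All four identification formulas come from one pair of
nested events. Coverage comes from the fact that a concave quadratic that is
nonnegative at two points is nonnegative between them. This reduces the problem
to the ordinary delta-method interval with a known nuisance parameter, and it
makes two conditions of the original theorem unnecessary.

\section{Introduction}\label{sec:intro}

A message can change the behavior only of those who were not already going to
act as it recommends. Measures of persuasion therefore ask conditional
questions. Of the recipients who would otherwise have abstained, how many were
moved to act? Of the recipients who acted, how many needed the message to do so?

\citet{JL26}, henceforth JL, call the answers the forward and backward
persuasion rates and study them in difference-in-differences (DID)
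designs.\footnote{Theorem numbers attributed to JL refer to the version of
August 27, 2026. Their Theorem~2 is an algebraic comparison of two link
functions. It plays no part in the results considered here.} Their central
result, Theorem~1, identifies the rates cohort by cohort and in event time.
Their Theorem~3, which has by far the longest proof, justifies confidence
intervals built from an estimate of the average treatment effect on the treated
(ATT), its standard error, and a range for the share of treated units who do
not act. This note gives self-contained proofs of both.

For identification, JL introduce four latent response types, equate the share
of one type with the ATT, form the cohort-level ratios, and then aggregate
numerators and denominators. I work instead with one minus each rate. That
quantity is the probability of an event given a larger event, so it is a ratio
of marginal probabilities in any pool of cohorts. Types and the ATT are not
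needed, and one calculation covers the cohort-time and event-study rates. JL's
proof is already elementary and the ingredients are classical, so the gain here
is one of economy.

For coverage, the argument is different from theirs. JL study the sampling
error of four confidence limits, each evaluated at a random endpoint of the
range. I show by a deterministic lemma that, whenever the range contains the
true share, it is enough to study the interval one would use if that share were
known. No asymptotic analysis at a random point remains.

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:setup} fixes
notation. Sections~\ref{sec:id} and~\ref{sec:li} state the two theorems.
Section~\ref{sec:example} illustrates the lemma, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the
complete proofs.

\section{Related Literature}\label{sec:lit}

\subsection{Persuasion Rates and Probabilities of Causation}

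The forward rate goes back to \citet{DK07}, and \citet{JL23} give it a causal
formulation. The ratio of non-response probabilities used below is much older
\citep{Sheps58}. The backward rate is a probability of necessity, and its
identification under monotonicity is due to \citet{Pearl99} and \citet{TP00}.
\citet{ZGLD24} separate that step from identification of the counterfactual
marginal, and \citet[proof of Corollary~1]{CHLW26} phrase it as an inclusion of
events. I use the same observation, applied to pooled cohorts in event time.
The counterfactual marginal is obtained by inverting a link function, as in
\citet{Wooldridge23} and JL. That step is unchanged.

\subsection{Nuisance Parameters and Confidence Sets for Ratios}

Letting a nuisance parameter range over a preliminary confidence set, and adding
the two error probabilities, is a standard device \citep{Dufour90,BB94}. My proof
shows that JL's intervals, which use only the endpoints of that set, inherit its
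guarantee. Clearing denominators to obtain a quadratic recalls
\citet{Fieller54}, although the quadratic here is in the nuisance parameter
rather than in the ratio.

One can also obtain an interval for a ratio by projecting a confidence rectangle
\citep{vLF09}. That does not prove JL's theorem directly. Their forward lower
limit lies on a tangent to a concave function, and so it can exceed the
projected lower limit. I know of no proof of either of JL's theorems other than
their own.

\section{The Setup and Parameters}\label{sec:setup}

The model is that of JL. Periods are $t=0,\dots,T$. Unit $i$ enters treatment at
$S_i\in\{1,\dots,T,\infty\}$, where $\infty$ means never. Its binary potential
outcome under entry date $s$ is $Y_{it}(s)$. Put
\[
\pi_s:=\Pr(S_i=s),\quad
\mu_{s,t}:=\Pr(Y_{it}=1\mid S_i=s),\quad
\tau(s,t):=\Pr\{Y_{it}(\infty)=1\mid S_i=s\},
\]
where $Y_{it}$ is the observed outcome. A \emph{treated cell} is a pair $(s,t)$
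with $s\le t\le T$ and $\pi_s>0$.

\begin{assumption}[No Anticipation and Positivity]\label{ass:na}
The data satisfy $Y_{i0}=Y_{i0}(\infty)$ and $Y_{it}=Y_{it}(S_i)$ for $t\ge1$.
Almost surely, $Y_{it}(s)=Y_{it}(\infty)$ whenever $t<s$. In each treated cell,
the events $\{Y_{it}(\infty)=0,\,S_i=s\}$ and $\{Y_{it}=1,\,S_i=s\}$ have
positive probability.
\end{assumption}

\begin{assumption}[No Backlash]\label{ass:nb}
In each treated cell, $Y_{it}(s)\ge Y_{it}(\infty)$ almost surely given $S_i=s$.
\end{assumption}

\begin{assumption}[Parallel Trends on a Known Scale]\label{ass:pt}
A known function $\Lambda$ is strictly increasing on a set
$I_\Lambda\subseteq[0,1]$. In each treated cell, the four probabilities below
are defined, belong to $I_\Lambda$, and satisfy
\begin{equation}\label{eq:pt}
\Lambda\{\tau(s,t)\}-\Lambda\{\tau(s,s-1)\}
=\Lambda\{\tau(\infty,t)\}-\Lambda\{\tau(\infty,s-1)\}.
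\end{equation}
\end{assumption}

The forward and backward rates in a treated cell are
\begin{align*}
\theta^{(F)}(s,t)&:=\Pr\{Y_{it}(s)=1\mid Y_{it}(\infty)=0,\ S_i=s\},\\
\theta^{(B)}(s,t)&:=\Pr\{Y_{it}(\infty)=0\mid Y_{it}(s)=1,\ S_i=s\}.
\end{align*}
For $j\ge0$, let $\mathcal S_j$ be the set of $s$ such that $(s,s+j)$ is a
treated cell. When it is nonempty, the event-study rates are
\begin{align*}
\theta^{(F)}_{\ES}(j)&:=\Pr\{Y_{i,S_i+j}(S_i)=1\mid
Y_{i,S_i+j}(\infty)=0,\ S_i\in\mathcal S_j\},\\
\theta^{(B)}_{\ES}(j)&:=\Pr\{Y_{i,S_i+j}(\infty)=0\mid
Y_{i,S_i+j}(S_i)=1,\ S_i\in\mathcal S_j\}.
\end{align*}

\section{Identification Through Nested Events}\label{sec:id}

From the observed cell probabilities, form
\[
\psi_{s,t}:=\Lambda^{-1}\{\Lambda(\mu_{s,s-1})+\Lambda(\mu_{\infty,t})
-\Lambda(\mu_{\infty,s-1})\}.
\]

\begin{theorem}[Identification; JL, Theorem 1]\label{thm:id}
Assumptions~\ref{ass:na} and~\ref{ass:pt} imply $\tau(s,t)=\psi_{s,t}$ in every
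treated cell. Together with Assumption~\ref{ass:nb}, they imply
\[
\theta^{(F)}(s,t)=\frac{\mu_{s,t}-\psi_{s,t}}{1-\psi_{s,t}},
\qquad
\theta^{(B)}(s,t)=\frac{\mu_{s,t}-\psi_{s,t}}{\mu_{s,t}},
\]
and, whenever $\mathcal S_j\ne\emptyset$,
\[
\theta^{(F)}_{\ES}(j)=
\frac{\sum_{s\in\mathcal S_j}\pi_s(\mu_{s,s+j}-\psi_{s,s+j})}
{\sum_{s\in\mathcal S_j}\pi_s(1-\psi_{s,s+j})},
\qquad
\theta^{(B)}_{\ES}(j)=
\frac{\sum_{s\in\mathcal S_j}\pi_s(\mu_{s,s+j}-\psi_{s,s+j})}
{\sum_{s\in\mathcal S_j}\pi_s\mu_{s,s+j}}.
\]
\end{theorem}

Under no backlash, those who would act without the message form a subset of
those who act with it. One minus the backward rate is the relative size of these
two sets, and one minus the forward rate is the relative size of their
complements. Pooling cohorts preserves the inclusion, which is why the
event-study formulas need no argument of their own.

\section{Limited-Information Inference}\label{sec:li}

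Fix $j$ and nonnegative weights $\omega_s$ on $\mathcal S_j$ that sum to one.
The weighted ATT and the weighted share of treated units who do not act are
\[
a:=\sum_s\omega_s(\mu_{s,s+j}-\psi_{s,s+j}),
\qquad
q:=\sum_s\omega_s(1-\mu_{s,s+j}).
\]
JL's limited-information targets are
\[
\theta^F:=\frac{a}{a+q},\qquad \theta^B:=\frac{a}{1-q}.
\]
Weights proportional to $\pi_s$ give the event-study formulas of
Theorem~\ref{thm:id}, and a point mass gives the cohort-time formulas.

The researcher has an estimate $\ha$ of $a$, a standard error $\hs$, and a
possibly random range $[\ql,\qu]$ for $q$. Choose $\alpha_a\in(0,1)$ and
$\alpha_q\in[0,1)$ with $\alpha:=\alpha_a+\alpha_q<1$. Let $z$ be the standard
normal quantile of order $1-\alpha_a/2$, and set $e:=z\hs$. Define
\[
\ell^F(x,\varepsilon):=\frac{\ha}{\ha+x}+\frac{\varepsilon x}{(\ha+x)^2},
\qquad
\ell^B(x,\varepsilon):=\frac{\ha+\varepsilon}{1-x}.
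\]
If $q$ were known, the delta-method interval for $\theta^r$ would be
$[\ell^r(q,-e),\ell^r(q,e)]$. JL's intervals substitute the endpoints of the
range:
\[
\CI^F:=[\ell^F(\qu,-e),\ \ell^F(\ql,e)],
\qquad
\CI^B:=[\ell^B(\ql,-e),\ \ell^B(\qu,e)].
\]
A statistic with a zero denominator may be given any value.

\begin{theorem}[Coverage; JL, Theorem 3, under Weaker Conditions]\label{thm:ci}
Let $a\ge0$, $0\le q<1$, and $a+q>0$. Assume that
\begin{enumerate}
\item[(i)] $\ha\to_p a$, $\Pr(\hs>0)\to1$, and $Z:=(\ha-a)/\hs\to_d N(0,1)$;
\item[(ii)] $\Pr(\ql\le q\le\qu)\ge1-\alpha_q+o(1)$;
\item[(iii)] with probability tending to one, $0\le\ql\le\qu<1$ and
$(\ha+\ql)(\ha+\qu)\ne0$.
\end{enumerate}
Then $\Pr(\theta^r\in\CI^r)\ge1-\alpha+o(1)$ for $r\in\{F,B\}$.
\end{theorem}

The last part of (iii) says only that $\CI^F$ is defined. JL assume in its place
that $a+\ql$ and $1-\qu$ exceed a positive constant with probability tending to
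one. Since $\ha\to_p a$, their condition gives $\ha+\qu\ge\ha+\ql>0$ with
probability tending to one. Theorem~\ref{thm:ci} therefore contains their
result.

The theorem would be immediate if the limits were monotone in $x$ in the
appropriate direction. They are not. With $\ha=0.1$ and $\varepsilon=-0.3$, the
function $\ell^F$ takes the values $1$, $-1/3$, and $-0.17$ at $x=0$, $0.2$, and
$0.9$. However, a limit only has to be compared with values that a rate can
take, and it crosses such a value in one direction only.

\begin{lemma}[Single Crossing]\label{lem:cross}
Let $\ha$ and $\varepsilon$ be real numbers, and let $0\le x\le y<1$.
\begin{enumerate}
\item[(F)] If $\theta\in[0,1]$ and $(\ha+x)(\ha+y)\ne0$, then
$\ell^F(y,\varepsilon)\ge\theta$ implies $\ell^F(x,\varepsilon)\ge\theta$.
\item[(B)] If $\theta\ge0$, then
$\ell^B(x,\varepsilon)\ge\theta$ implies $\ell^B(y,\varepsilon)\ge\theta$.
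\end{enumerate}
\end{lemma}

The sign of $\varepsilon$ is free, so the lemma handles upper and lower limits
together. The sign of $\ha$ is also free, so the boundary case $a=0$ needs no
special treatment. The lemma replaces JL's four tail bounds and their remainder
estimate over the random endpoints. That estimate is what requires $a+\ql$ to
stay away from zero.

\begin{remark}[A One-Sided Range]
Suppose that one knows only $q\le\qu$ for a constant $\qu<1$, so that $\ql=0$.
JL's conditions then exclude a zero ATT. Theorem~\ref{thm:ci} allows it: when
$a=0$, condition (i) gives $\Pr(\ha=0)\to0$ and $\ha+\qu\to_p\qu\ge q>0$, so
(iii) holds.
\end{remark}

\section{Numerical Example: Curriculum Persuasion}\label{sec:example}

JL apply their intervals to the textbook reform studied by \citet{CCYYZ17}. For
trust in the central government in the first treated period of the 2007 cohort,
they report $\ha=0.154$ and $\hs=0.089$, and they impose $q\in[0.15,0.25]$.
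Table~\ref{tab:example} uses these rounded inputs with $z=1.96$.

\begin{table}[htbp]
\centering
\caption{Known-Share and Limited-Information Intervals}\label{tab:example}
\begin{tabular}{lcc}
\hline
Information on $q$ & Forward & Backward\\
\hline
$q=0.15$ & $[0.223,\ 0.790]$ & $[-0.024,\ 0.386]$\\
$q=0.20$ & $[0.157,\ 0.713]$ & $[-0.026,\ 0.411]$\\
$q=0.25$ & $[0.114,\ 0.648]$ & $[-0.027,\ 0.438]$\\
\hline
$q\in[0.15,0.25]$ & $[0.114,\ 0.790]$ & $[-0.024,\ 0.438]$\\
\hline
\end{tabular}
\end{table}

The forward interval in the last row contains the three above it. The backward
interval does not, but it omits only negative values, which no rate can take.
This is the distinction that Lemma~\ref{lem:cross} draws.

\section{Conclusion}\label{sec:conclusion}

Both theorems rest on order relations. No backlash orders two events, and the
persuasion rates follow from their relative sizes in any pool of cohorts.
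Concavity orders the confidence limits relative to any admissible rate, and
coverage follows from the case of a known share.

\appendix

\section{Proofs of the Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:id}}

By Assumption~\ref{ass:na}, $\tau$ and $\mu$ agree in the untreated cells
$(s,s-1)$, $(\infty,t)$, and $(\infty,s-1)$. Since $\Lambda$ is injective,
solving \eqref{eq:pt} gives $\tau(s,t)=\psi_{s,t}$.

Fix $j$ and a nonempty $G\subseteq\mathcal S_j$. Under
$Q:=\Pr(\,\cdot\mid S_i\in G)$, the events $A_0:=\{Y_{i,S_i+j}(\infty)=1\}$ and
$A_1:=\{Y_{i,S_i+j}(S_i)=1\}$ have probabilities
\[
Q(A_0)=\frac{\sum_{s\in G}\pi_s\psi_{s,s+j}}{\sum_{s\in G}\pi_s}<1,
\qquad
Q(A_1)=\frac{\sum_{s\in G}\pi_s\mu_{s,s+j}}{\sum_{s\in G}\pi_s}>0,
\]
where the inequalities come from Assumption~\ref{ass:na}.
Assumption~\ref{ass:nb} gives $A_0\subseteq A_1$ up to a $Q$-null set. Hence
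\[
Q(A_1\mid A_0^c)=1-\frac{1-Q(A_1)}{1-Q(A_0)},
\qquad
Q(A_0^c\mid A_1)=1-\frac{Q(A_0)}{Q(A_1)}.
\]
These are the cohort-time formulas when $G=\{s\}$ and $j=t-s$, and the
event-study formulas when $G=\mathcal S_j$. \qed

\subsection{Proof of Lemma~\ref{lem:cross}}

For $\ha+u\ne0$, the inequality $\ell^F(u,\varepsilon)\ge\theta$ is equivalent to
\[
p(u):=\ha(\ha+u)+\varepsilon u-\theta(\ha+u)^2\ge0.
\]
The polynomial $p$ is concave because $\theta\ge0$, and
$p(0)=(1-\theta)\ha^2\ge0$ because $\theta\le1$. So $p(y)\ge0$ forces $p\ge0$ on
$[0,y]$, which proves (F). For (B), note that
$\ha+\varepsilon\ge\theta(1-x)\ge\theta(1-y)$. \qed

\subsection{Proof of Theorem~\ref{thm:ci}}

Let $E$ be the event that $\ql\le q\le\qu$, $\hs>0$, $\ha+q>0$, and the
relations in (iii) hold. By (i)--(iii), $\Pr(E)\ge1-\alpha_q+o(1)$.

If $r=F$ and $q=0$, then on $E$ we have $\ql=0$ and $\ha>0$. Thus
$\ell^F(\qu,-e)\le1=\theta^F=\ell^F(\ql,e)$, and we are done.

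In all other cases, consider the known-share event
\[
K:=\{\ell^r(q,-e)<\theta^r\le\ell^r(q,e)\}.
\]
Since $\theta^F\in[0,1]$ and $\theta^B\ge0$, we have $\theta^r\in\CI^r$ on
$E\cap K$: Lemma~\ref{lem:cross} with $\varepsilon=e$ gives the upper limit, and
its contrapositive with $\varepsilon=-e$ gives the lower limit.

What remains is the delta method at the constant $q$. On $E$, subtraction
gives\footnote{JL use the same algebra with $\ql$ and $\qu$ in place of $q$.}
\[
\ell^F(q,\pm e)-\theta^F=\frac{\hs q}{(\ha+q)^2}\,(W^F\pm z),
\qquad
\ell^B(q,\pm e)-\theta^B=\frac{\hs}{1-q}\,(W^B\pm z),
\]
where $W^F:=Z(\ha+q)/(a+q)$ and $W^B:=Z$. The leading factors are positive, so on
$E$ the event $K$ is $\{-z\le W^r<z\}$. By (i) and Slutsky's theorem,
$W^r\to_d N(0,1)$. Therefore
\[
\Pr(\theta^r\in\CI^r)\ \ge\ \Pr(E)-\Pr(|W^r|\ge z)\ \ge\
1-\alpha_q-\alpha_a+o(1),
\]
as claimed. \qed

\end{document}
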